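# HOW THIN ARE THE CELLS OF THE WORST HISTOGRAM: A WHITE NOISE APPROACH

Claude

*Autonomous unpublished manuscript*

AMS 2020 Subject classification: Primary 60F05, 60D05; Secondary 62G07

Key Words: Empirical measures, data based histograms, central limit theorem, Imry–Ma argument

## ABSTRACT

Draw $n$ independent points from a bounded density on the unit square. Let $Z$ be the supremum of $n\sum|\mu_n(R_j)-\mu(R_j)|$ over partitions into $k$ axis-parallel rectangles whose ratio of short to long side is at least $\delta$, where $0<\delta<1$. Suppose $k\to\infty$ and $k/n\to0$. We show that $Z/\sqrt{nk}$ tends to a constant and that $(Z-EZ)/\sqrt n$ has a nondegenerate normal limit, and that neither limit depends on the density. For uniform samples we then remove the restriction on shape. The total perimeter of the worst partition divided by $\sqrt k$, and hence the average aspect ratio of its cells, tends to infinity in probability.

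## 1. Introduction

A histogram whose cells are chosen after the data have been seen can exaggerate the irregularity of the sample. Chen, Davis and Rubin [5] found by how much, on condition that no cell is very long and thin. We ask what this condition is holding back. Would the worst partition, left alone, use cells of moderate shape?

There is reason to think so. Under uniform sampling a thin cell is no more likely than a square of the same area to contain too many points, and it is harder to fit among its neighbours. We show that the answer is nevertheless no. The same argument gives the limiting distribution of the statistic of [5] in the plane.

All rectangles have the form $[a,b)\times[c,d)$. Let $Q$ be a rectangle with a corner at the origin and sides in rational ratio, for instance the unit square. Let $X_1,X_2,\dots$ be i.i.d. with a law $\mu$ that has density $f\le M$ on $Q$, and let $\mu_n$ be the empirical measure. For a partition $\pi$ of $Q$ put
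$$Z_n(\pi)=n\sum_{R\in\pi}|\mu_n(R)-\mu(R)|.$$
For $0\le\delta<1$, let $\mathbb P(k,\delta)$ consist of the partitions into $k$ rectangles, each with ratio of short to long side at least $\delta$. Put $Z_\delta=\sup_{\pi\in\mathbb P(k,\delta)}Z_n(\pi)$. Unless we say otherwise, limits are taken as
$$k\to\infty,\qquad k/n\to0. \tag{1.1}$$

For uniform samples and $\delta>0$, it is shown in [5] that $EZ_\delta^p$ lies between two constant multiples of $(nk)^{p/2}$. Under (1.1) the two constants merge.

**Theorem 1.** *For $0<\delta<1$ there is a constant $c(\delta)\in(0,\infty)$, not depending on $Q$ or $f$, such that $Z_\delta/\sqrt{nk}\to c(\delta)$ in $L^p$ for every $p<\infty$.*

**Theorem 2.** *For $0<\delta<1$ there is a constant $\tau(\delta)\in(0,1]$, not depending on $Q$ or $f$, such that $\operatorname{Var}Z_\delta/n\to\tau(\delta)^2$ and*
$$(Z_\delta-EZ_\delta)/\sqrt n\ \Rightarrow\ N(0,\tau(\delta)^2).$$

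Write $\operatorname{per}(\pi)$ for the sum of the perimeters of the cells of $\pi$. In the unit square, every $\pi\in\mathbb P(k,\delta)$ has $\operatorname{per}(\pi)\le4\sqrt{k/\delta}$. No bound of this order is compatible with being the worst partition.

**Theorem 3.** *Let $\mu$ be uniform on the unit square. For every $P<\infty$ there are $\delta>0$ and $\alpha>0$ such that, with probability tending to one, every $\pi\in\mathbb P(k,0)$ with $\operatorname{per}(\pi)\le P\sqrt k$ satisfies*
$$Z_n(\pi)\le(1-\alpha)Z_\delta .$$

Since $Z_\delta\le Z_0$, any partitions with $Z_n(\pi)/Z_0\to1$ in probability have $\operatorname{per}(\pi)/\sqrt k\to\infty$ in probability. By the Cauchy–Schwarz inequality, the average over the cells of long side divided by short side is at least $\operatorname{per}(\pi)^2/(16k)$. So this average also tends to infinity.

Later work on data based partitions has dealt with consistency [12] and with rates in estimation and testing [7], [8]. The limit laws we know of concern non-random partitions [2], or one dimension, where the analogue of the functional $\Phi$ below is the truncated variation of Brownian motion [11].

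Theorem 1 follows the pattern of subadditive Euclidean functionals [15]. Theorems 2 and 3 use the idea of Imry and Ma [9], made rigorous by Aizenman and Wehr [1]: in the plane, the cost of changing a configuration inside a square has the same order as the fluctuation of the noise there. The closest precursor of our Proposition 6 is the weighted form of this principle for lattice spin systems, due to Dario, Harel and Peled [6, Theorem 2 and Corollary 2.2]. Chatterjee [4] proved a central limit theorem for the random field Ising model. Approximation by independent blocks is used by Trinh [14] under a stabilization hypothesis, and has recently been applied to planar tours by Su [13] and to the random-bond Potts model in [16]. We claim no priority for that general scheme.

Here the number of cells is a global constraint, and cutting a partition creates slivers which are expensive to repair. Proposition 4 deals with the slivers. Proposition 6 then shows that two rules for choosing a nearly worst partition give nearly the same forecast of the histogram from part of the sample. Comparing the worst partition with a blockwise rule gives Theorem 2. Comparing a rule with its images under $(x,y)\mapsto(x/2,2y)$ gives Theorem 3.

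We do not evaluate $c$ or $\tau$, or find $EZ_\delta$ to within $o(\sqrt n)$, and we treat only the plane. Theorem 3 concerns an average, and we do not know whether most cells of the worst partition are thin.

## 2. Proof of Theorem 1

Fix $0<\delta<1$ and write $Z=Z_\delta$. Call a rectangle *admissible* if its side ratio is at least $\delta$, and a partition admissible if its cells are. We write $\#\pi$ for the number of cells and $|A|$ for area. Constants $C$ may depend on $\delta$, $M$ and $|Q|$, but not on the block size $B$ introduced below. The symbols $o$ and $O$ refer to (1.1), with all other parameters fixed.

Choose $i\equiv1\pmod 3$ with $i/(i+2)\ge\delta$. We use two elementary facts.

(A) A rectangle with sides $a\ge a'$ can be divided into at most $Ca/a'$ admissible ones. Cut the short side into $i$ equal parts and the long side into $\lceil ia/a'\rceil$.

(B) There is a $j_0$ such that an admissible partition has an admissible refinement with any prescribed number $j\ge j_0$ of additional cells. Quartering a cell adds three. Cutting its short side into $i$ parts and its long side into $i+1$ or $i+2$ supplies the other residues modulo 3.

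Let $N$ be Poisson with mean $n$, independent of the $X_i$. Define $Z^*$ like $Z$, with $n\mu_n$ replaced by the counting measure of $X_1,\dots,X_N$. As in [5], and by the bounded differences inequality,
$$|Z-Z^*|\le|N-n|,\qquad P(|Z-EZ|>x\sqrt n)\le2e^{-x^2/2}. \tag{2.1}$$
Both statements hold for the supremum over any Borel class of partitions.

Fix an integer $B\ge16$, and call the squares of the grid $B\mathbb Z^2$ *blocks*. Choose $m$ with $m^2/k\to1$ so that $S=mQ$ is a union of blocks, and put $\rho=n/m^2\to\infty$. The dilated Poisson sample $\eta$ has intensity $\nu(dx)=\rho f(x/m)\,dx$. Let
$$\Gamma=\rho^{-1/2}(\eta-\nu).$$

From now on each cell carries a sign, and $\sigma,\sigma',\dots$ are the $\pm1$ valued functions belonging to $\pi,\pi',\dots$. Write $\Gamma(\sigma)=\int\sigma\,d\Gamma$. Then $G=\rho^{-1/2}Z^*$ is the supremum of $\Gamma(\sigma)$ over admissible partitions of $S$ with $k$ cells, and $G/m=Z^*/\sqrt n$.

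We replace the budget of cells by a price $\xi>0$. For a block $A$ put
$$F_\xi(A)=\sup_\pi\,(\Gamma(\sigma)-\xi\#\pi),\qquad F_{B,\xi}=\sum_AF_\xi(A),$$
the supremum being over admissible partitions of $A$. Let $\Phi_\xi(L)$ be the same supremum for the square $[0,L)^2$, with white noise $W$ in place of $\Gamma$. Set $\Phi_\xi(0)=-\xi$.

A *maximizer* is a partition, chosen as a measurable function of $\eta$, that comes within $n^{-2}$ of the supremum in question. For sums over blocks it is chosen block by block. Such choices exist by the measurable selection theorem, and the resulting errors are absorbed in the $o$ terms.

Theorem 1 will follow from the next two propositions.

**Proposition 1.** *There is a $\kappa=\kappa(\delta)\in(0,\infty)$ such that $E\Phi_\xi(L)\le\kappa^2L^2/\xi$, with asymptotic equality as $L\to\infty$. For fixed $B$ and $\xi$, the variables $F_\xi(A)$ and the cell counts of their maximizers have uniformly bounded moments of every order. Moreover*
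$$\frac{EF_{B,\xi}}{m^2}\to\int_Q\frac{E\Phi_\xi(B\sqrt f)}{B^2}\,dx,\qquad\frac{\operatorname{Var}F_{B,\xi}}{m^2}\to\int_Q\frac{\operatorname{Var}\Phi_\xi(B\sqrt f)}{B^2}\,dx,$$
*and $\operatorname{Cov}(F_{B,\xi},\Gamma(S))=o(m^2)$.*

By dominated convergence, it follows that
$$\lim m^{-2}EF_{B,\xi}\le\kappa^2/\xi,\quad\text{and this limit tends to }\kappa^2/\xi\text{ as }B\to\infty. \tag{2.2}$$

Put $F_B=F_{B,\kappa}$ and $H(\pi)=\Gamma(\sigma)-\kappa\#\pi$. A *block partition* is an admissible partition of $S$ with every cell inside a block, so $F_B$ is the supremum of $H$ over block partitions. Let $T$ be the union of the frames of width 2 just inside the boundaries of the blocks. Then $|T|\le Cm^2/B$.

**Proposition 2.** *There is a random variable $\mathcal R_0$ with $E\mathcal R_0\le Cm^2B^{-1/4}$ and the following property. For every admissible $\pi'$ with $k$ cells there is a block partition $\pi''$ with $\#\pi''\le Cm^2$, with $\sigma''=\sigma'$ off $T$, and with $H(\pi'')\ge H(\pi')-\mathcal R_0$.*

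**Proof of Theorem 1.** Proposition 2 gives $G\le\kappa k+F_B+\mathcal R_0$. Letting $B\to\infty$ in (2.2), we get $\limsup EG/m^2\le2\kappa$.

Conversely, take $\xi>\kappa$ and a maximizer $\pi$ of $F_{B,\xi}$. For every $\xi'$,
$$F_{B,\xi'}\ge F_{B,\xi}-(\xi'-\xi)\#\pi-o(1).$$
Apply (2.2) with $\xi'$ near $\xi$ on either side. This shows that the limit points of $E\#\pi/m^2$ tend to $\kappa^2/\xi^2<1$ as $B\to\infty$.

By independence of the blocks, $\#\pi$ and $F_{B,\xi}$ are within $o(m^2)$ of their means in probability. So for large $B$ we have $\#\pi\le k-j_0$ with probability tending to one. On that event (B) gives $G\ge\Gamma(\sigma)=F_{B,\xi}+\xi\#\pi-o(1)$. Hence $\liminf EG/m^2\ge2\kappa^2/\xi$. Let $\xi\downarrow\kappa$ and apply (2.1). The theorem follows, with $c(\delta)=2\kappa$. q.e.d.

To prove the two propositions we need a local estimate. For a square $A$, let $V_j(A)$ be the supremum of $\sum|\Gamma(R_i)|$ over collections of at most $j$ disjoint rectangles in $A$, of any shape.

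**Proposition 3.** *If $\rho\ge1$, then $\|V_j(A)\|_p\le C'\sqrt{j\log(j+1)}$, where $C'$ depends only on $p$, $M$ and $|A|$. The same bound holds for white noise.*

Proof. Unions of $j$ rectangles form a class of VC dimension $v\le Cj\log(j+1)$; see [3]. For $l$ i.i.d. points, the expected supremum over such a class of the centred counts is at most $C\sqrt{lv}$ [7, Chapters 3 and 4]. Bounded differences gives the same order for the $L^p$ norm. Apply this given $l=\eta(A)$, and note that the change of centring costs at most $|\eta(A)-\nu(A)|$. The white noise bound follows by letting $\rho\to\infty$ and using Fatou's lemma. q.e.d.

The letter $q$ always denotes a unit square of the integer lattice. Put
$$U_q=1+\sup_jj^{-3/4}V_j(q),\qquad\mathcal U=\sum_{q\subset S}U_q^4 .$$
Summing high moments over $j$ shows that all moments of $U_q$ are bounded. In particular $E\mathcal U\le Cm^2$.

Let $K_q$ be one plus the number of cells, in the one or two partitions under discussion, that meet the $3\times3$ square centred on $q$. Define the *size*
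$$s(\pi)=\#\pi+\operatorname{per}(\pi)+m^2 .$$
A $w\times h$ cell is counted in at most $(w+4)(h+4)$ of the $K_q$. So, summing over the $q$ within any fixed distance of $S$, we have for large $m$
$$\sum_qK_q\le Cs(\pi),\qquad|\Gamma(\sigma)|\le\sum_qU_qK_q^{3/4}\le C\,\mathcal U^{1/4}s(\pi)^{3/4}. \tag{2.3}$$
This holds for cells of any shape. For admissible partitions, $s(\pi)\le C(\#\pi+m^2)$.

**Proof of Proposition 1.** Let $e(L)=E\Phi_1(L)$. The white noise form of (2.3) gives $e(L)\le CL^2$ for $L\ge1$.

Place $(\lfloor L/\ell\rfloor-1)^2$ squares of side $\ell$ in a corner of $[0,L)^2$. By (A), the remainder can be divided into at most $CL/\ell$ admissible cells. Hence $\liminf e(L)/L^2\ge e(\ell)/\ell^2$, and $e(L)/L^2$ converges to its supremum, which we call $\kappa^2$. This is positive because $e(\ell)\ge\sqrt{2/\pi}\,\ell-1$. Since $\Phi_\xi(L)$ has the law of $\xi\Phi_1(L/\xi)$, the first assertion follows.

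Let $U=\sup_jj^{-3/4}V_j(A)$. A partition of $A$ with value at least $-\xi-1$ has at most $C_\xi(1+U)^4$ cells. This gives the moment bounds. It also shows that restricting $F_\xi(A)$ to at most $J$ cells causes an error which tends to zero in every $L^p$ as $J\to\infty$, uniformly in $\rho$ and $A$. The same holds for $\Phi_\xi$. The restricted supremum is a Lipschitz function, in the uniform norm, of the distribution function of $\Gamma$ on $A$.

Suppose the density of $\nu/\rho$ on $A$ tends in $L^1$ to a constant $a$. Then this distribution function converges in law to that of $\sqrt a\,W$. For constant density this is Donsker's theorem. The general case differs by two Poisson processes of total intensity $o(\rho)$, which are negligible by the proof of Proposition 3. Therefore
$$(F_\xi(A),\Gamma(A))\ \Rightarrow\ \big(\Phi_\xi(B\sqrt a),\,W([0,B\sqrt a)^2)\big), \tag{2.4}$$
with convergence of moments. The two limit variables are uncorrelated, since $\Phi_\xi$ is an even function of $W$.

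By Lebesgue's differentiation theorem, (2.4) applies with $a=f(x)$ to the block containing $mx$, for almost every $x$. Bounded convergence completes the proof. q.e.d.

The proof of (2.4) did not use admissibility, so (2.4) also holds for $\delta=0$.

Next we cut partitions. A straight cut may leave slivers that need too many admissible cells, so we use a staircase. For a union $\Lambda$ of unit squares, let $\mathcal E(\Lambda)$ be the set of $q$ whose closure meets $\partial\Lambda$. Call the union of these squares the *band*.

**Proposition 4.** *Let $\pi,\pi'$ be admissible partitions of $S$ with all sides at most $B$. Let $\Lambda$ be a union of lattice squares of side $L\ge\log B$, at mutual distances at least 4. There is a set $\Lambda^*\supset\Lambda$ such that:*

*(a) $\Lambda^*\setminus\Lambda$ lies in the band, and $\Lambda^*$ divides each $q$ into at most $C$ rectangles;*

*(b) $\pi$ and $\pi'$ have admissible refinements in which every cell lies inside or outside $\Lambda^*$, and which have at most $C\sum_{q\in\mathcal E(\Lambda)}K_q^{3/4}$ additional cells.*

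Proof. Call a cell *small* if its long side is less than $1/20$. First quarter, repeatedly, every cell that meets the band and is not small. In each partition, the rectangles quartered while their long side lies in $[x,2x)$ are disjoint and have area at least $\delta x^2$. So there are at most $C(L/x+1)$ of them near each component of $\Lambda$. Summing over dyadic $x\le B$ gives at most $C(L+\log B)\le CL$ quarterings per component. Each component has $8L$ squares in its band, so this is within the allowance.

Divide the unit squares into four classes $i=0,1,2,3$ by the parities of their coordinates. For $q\in\mathcal E(\Lambda)$ with $q\subset\Lambda$, of class $i$, we shall choose
$$y_q\in[(2i+1)/20,\,(2i+2)/20].$$
Let $q^*$ be $q$ enlarged by $y_q$ on every side, and put $\Lambda^*=\Lambda\cup\bigcup q^*$. Then (a) holds. The boundary of $\Lambda^*$ lies in the band and is made of parts of sides of the $q^*$.

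Vertical sides belonging to different classes have abscissae at least $1/20$ apart, and distinct $q^*$ of one class are at least $1/5$ apart. Hence a small cell meets at most one vertical side of the $q^*$, and likewise at most one horizontal side.

Cut each small cell $R$ along the lines through the sides that meet its interior, and apply (A) to the pieces. Every cell now lies inside or outside $\Lambda^*$. Let $a_R$ be the long side of $R$, and let $d(R,l)$ be the distance from a cutting line $l$ to the nearer parallel edge of $R$. The number of new cells is at most $C\sum_qT_q$, where
$$T_q=\sum a_R/d(R,l),$$
the sum being over the sides $l$ of $q^*$ and the small cells $R$ whose interiors they meet.

The number $T_q$ depends on $y_q$ alone. Take $y_q$ uniformly distributed on its interval. By subadditivity of $x^{2/3}$,
$$ET_q^{2/3}\le C\sum_R\int_0^{a_R}(a_R/y)^{2/3}\,dy\le C\sum_Ra_R ,$$
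where $R$ runs over the small cells meeting the $3\times3$ square centred on $q$. There are at most $K_q+C$ of these, because cells produced by quartering have long side at least $1/40$. They also satisfy $\sum a_R^2\le C$. Thus $\sum a_R\le C\sqrt{K_q}$, and some choice of $y_q$ gives $T_q\le CK_q^{3/4}$. q.e.d.

**Proof of Proposition 2.** Quarter the cells of $\pi'$ until all sides are at most $B$. This adds at most $Cm^2/B^2$ cells. Apply Proposition 4 with $\Lambda=S\setminus T$ and with $\pi$ the unit grid, all signs positive.

Let $\pi''$ consist of the refined cells of $\pi'$ inside $\Lambda^*$ and those of $\pi$ outside. It is a block partition, and $\sigma''=\sigma'$ off $T$. The band has at most $Cm^2/B$ squares, so Hölder's inequality and (2.3) give
$$\#\pi''\le k+Cm^2B^{-1/4},$$
$$|\Gamma(\sigma'')-\Gamma(\sigma')|\le C\sum_{q\subset T}U_qK_q^{3/4}\le Cm^{3/2}\Big(\sum_{q\subset T}U_q^4\Big)^{1/4}.$$
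The last expression has mean at most $Cm^2B^{-1/4}$. q.e.d.

## 3. Proof of Theorem 2

The three propositions of this section will be used again in Section 4, so we state them in some generality. A *problem* is the supremum of
$$H(\pi)=\Gamma(\sigma)-\sum_{R\in\pi}w(R)$$
over a Borel class of signed partitions of $S$ into rectangles, where $w\ge0$ is a non-random cost. Both $F_B$ and $G$ are of this form. We write $H(\pi;\Lambda)$ for $\int_\Lambda\sigma\,d\Gamma$ minus the costs of the cells centred in $\Lambda$.

Split $\eta=\eta_1+\eta_2$ by independent thinning, into parts with intensities $t\nu$ and $\nu_2=(1-t)\nu$. The *forecast* of a maximizer $\pi$ is
$$\theta_t(x)=E[\sigma(x)\mid\eta_1].$$
For a random function $\psi$ put $\|\psi\|^2=\rho^{-1}E\int\psi^2\,d\nu$. Let $\sigma^x$ be the sign function of the maximizer after a point has been added to $\eta$ at $x$.

**Proposition 5.** *Let $F,F'$ be problems whose maximizers $\pi,\pi'$ have expected size $O(m^2)$. Then $\operatorname{Var}F\le m^2$, and*
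$$\int E|\sigma^x(x)-\sigma(x)|\,\nu(dx)=o(\rho m^2), \tag{3.1}$$
$$\operatorname{Var}F=\int_0^1\|\theta_t\|^2dt+o(m^2),\qquad\operatorname{Var}(F'-F)=\int_0^1\|\theta_t'-\theta_t\|^2dt+o(m^2). \tag{3.2}$$

Proof. Let $\nabla_xF$ be the increase in $F$ when a point is added at $x$. Then $|\nabla_xF|\le\rho^{-1/2}$. Trying each of the two maximizers in the other configuration gives
$$\sigma(x)-o(1)\le\sqrt\rho\,\nabla_xF\le\sigma^x(x)+o(1),$$
with non-random errors. In particular $\sigma^x(x)\ge\sigma(x)$.

We use the Mecke formula [10, Chapter 4], which says that $E\int g(x,\eta)\,\eta(dx)=\int Eg(x,\eta\cup\{x\})\,\nu(dx)$. It shows that the integral in (3.1) equals $\sqrt\rho\,E\Gamma(\sigma)$. By (2.3) this is $O(\sqrt\rho\,m^2)$, which proves (3.1). Consequently $\int E|\sqrt\rho\,\nabla_xF-\sigma(x)|\,\nu(dx)=o(\rho m^2)$, and likewise for $F'$.

The remaining assertions follow on applying to $F$ and to $F'-F$ the identity [10, Chapter 20]
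$$\operatorname{Var}\Psi=\int_0^1\!\!\int E\big[(E[\nabla_x\Psi\mid\eta_1])^2\big]\,\nu(dx)\,dt .$$
q.e.d.

The next proposition is the main step.

**Proposition 6.** *Let $F,F'$ be problems with maximizers $\pi,\pi'$, and let $H$ and $\mathcal D$ be the objective and the class of $F$. Let $D$ and $b\ge16$ be constants. Suppose that for large $m$ and for each realization there is a $\pi''\in\mathcal D$ such that the following hold.*

*(i) $Es(\pi)+Es(\pi')\le Dm^2$ and $s(\pi'')\le Ds(\pi')$.*

*(ii) $\sigma''=\sigma'$ off a non-random set of area at most $Dm^2/b$. Also $H(\pi'')\ge H(\pi)-\mathcal R$, where $\mathcal R$ is a random variable with $\limsup E\mathcal R/m^2\le D/b$.*

*(iii) For every lattice square $\Lambda$ of side $L\in[\sqrt b,b]$ there is a $\pi^\Lambda\in\mathcal D$ with $\sigma^\Lambda=\sigma''$ on $\Lambda$ and*
$$H(\pi^\Lambda)-H(\pi)\ge H(\pi'';\Lambda)-H(\pi;\Lambda)-D\sum_{q\in\mathcal E(\Lambda)}(U_q^4+K_q),$$
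*where $K_q$ refers to $\pi$ and $\pi''$.*

*Then for $0<t<1$,*
$$\limsup\,(1-t)\,\|\theta_t'-\theta_t\|^2/m^2\le\varepsilon(b).$$
*The function $\varepsilon$ depends only on $D$, $M$ and $|Q|$, and $\varepsilon(b)\to0$ as $b\to\infty$.*

Proof. Here $C$ depends only on $D$, $M$ and $|Q|$. Put $\psi=\theta_t'-\theta_t$. It is determined by $\eta_1$, and $|\psi|\le2$. Fix $u\ge1$, and let $L$ run through the powers of two in $[\sqrt b,b]$, say $J$ in number.

For a lattice square $\Lambda$ of side $L$ that meets $S$, put
$$h_\Lambda=\frac{u}{L\sqrt\rho}\,\psi1_\Lambda .$$
For large $\rho$ we have $|h_\Lambda|<1$. Given $\eta_1$, let $\mathcal L_\Lambda^\pm$ be the likelihood ratio, evaluated at $\eta_2$, of the Poisson law with intensity $(1\pm h_\Lambda)\nu_2$ to that with intensity $\nu_2$. Define
$$Y_\Lambda=\mathcal L^+_\Lambda+\mathcal L^-_\Lambda-2,\qquad Y_L=L^{-1}\sum_\Lambda Y_\Lambda .$$
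We estimate $\sum_LE[FY_L]$ from above and from below.

*Upper estimate.* The $Y_\Lambda$ have mean zero. Two Poisson likelihood ratios with perturbations $h,h'$ have product of mean $\exp\int hh'\,d\nu_2$. Thus, for squares $\Lambda,\Lambda'$ of sides $L\ge L'$,
$$E[Y_\Lambda Y_{\Lambda'}\mid\eta_1]=4(\cosh I-1),$$
where
$$0\le I=\int h_\Lambda h_{\Lambda'}\,d\nu_2\le4Mu^2\,\frac{|\Lambda\cap\Lambda'|}{LL'}\le4Mu^2 .$$
Hence $EY_\Lambda Y_{\Lambda'}\le C_u|\Lambda\cap\Lambda'|^2/(LL')^2$.

There are at most $Cm^2$ squares $\Lambda'$. Each meets at most $4L^2$ squares $\Lambda$, in area at most $L'^2$. Therefore $EY_LY_{L'}\le C_um^2L'/L$, after enlarging $C_u$. Summing over the dyadic scales and using $\operatorname{Var}F\le m^2$, we obtain
$$\sum_LE[FY_L]\le C_um^2\sqrt J. \tag{3.3}$$

*Lower estimate.* Write $h=h_\Lambda$, with positive and negative parts $h_+$ and $h_-$. Obtain $\eta^+$ from $\eta$ by deleting each point $x$ of $\eta_2$ with probability $h_-(x)$ and adding a Poisson process of intensity $h_+\nu_2$. Obtain $\eta^-$ in the same way from $-h$. Then $E[FY_\Lambda]=E\Xi_\Lambda$, where
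$$\Xi_\Lambda=E[F(\eta^+)+F(\eta^-)\mid\eta_1,\eta_2]-2F(\eta).$$
Moreover
$$E[\eta^\pm-\eta\mid\eta_1,\eta_2]=\pm h\nu_2-h_\mp(\eta_2-\nu_2).$$

Bound $F(\eta^+)$ from below by trying $\pi^\Lambda$, and $F(\eta^-)$ by trying $\pi$. This gives
$$\Xi_\Lambda\ge H(\pi^\Lambda)-H(\pi)+\frac u{L\rho}\Big[\int_\Lambda(\sigma''-\sigma)\psi\,d\nu_2-\int_\Lambda(\sigma''\psi_-+\sigma\psi_+)\,d(\eta_2-\nu_2)\Big]-o(1).$$
Each point of $S$ lies in $L^2$ of the squares $\Lambda$, and each $q$ lies in at most $8L$ of their bands. So by (ii) and (iii),
$$\begin{aligned}L^{-1}\sum_\Lambda\Xi_\Lambda\ge{}&-L\mathcal R-8D\sum_q(U_q^4+K_q)-o(m^2)\\&+\frac u\rho\Big[\int(\sigma''-\sigma)\psi\,d\nu_2-\int(\sigma''\psi_-+\sigma\psi_+)\,d(\eta_2-\nu_2)\Big].\end{aligned}$$

By (i), (ii), (2.3) and $L\le b$, the first line is bounded below by a random variable of mean at least $-Cm^2$. In the second line we replace $\sigma''$ by $\sigma'$. By (ii), the error is bounded by a random variable of mean at most $Cum^2/b$.

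After this replacement, the first integral contributes $u(1-t)\|\psi\|^2$ to the mean, because $E[\sigma'-\sigma\mid\eta_1]=\psi$. The second contributes $o(m^2)$, by the Mecke formula for $\eta_2$ given $\eta_1$ and by (3.1). Thus
$$E[FY_L]\ge u(1-t)\|\psi\|^2-(C+Cu/b+o(1))\,m^2 .$$

Comparison with (3.3) yields
$$\limsup\,(1-t)\|\psi\|^2/m^2\le C/u+C/b+C_u/\sqrt J .$$
Let $\varepsilon(b)$ be the infimum of the right side over $u$. Since $J\to\infty$ with $b$, we have $\varepsilon(b)\to0$. q.e.d.

We also need to know that a forecast is not trivial. Suppose $f=1$ and $|Q|=1$, and put $\Gamma_1=\rho^{-1/2}(\eta_1-t\nu)$. If $\Pi$ averages over the cells of a grid of congruent rectangles of area $a$ that tiles $S$, then the Cauchy–Schwarz inequality gives
$$E|\Gamma_1(\Pi\psi)|\le\|\psi\|\,m\sqrt{t/a} \tag{3.4}$$
for every random function $\psi$. Let $\Pi_r$ average over the grid squares of side $r$, where $1/r$ is an integer.

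**Proposition 7.** *Let $f=1$ and $|Q|=1$. Given $D$ and $\epsilon>0$, there is an $r$ such that, for large $m$ and $\rho$, the forecast of any maximizer with $Es(\pi)\le Dm^2$ satisfies*
$$E\Gamma_1(\Pi_r\theta_t)\ge t\,(E\Gamma(\sigma)-\epsilon m^2).$$

Proof. Since $E[\Gamma_1\mid\eta]=t\Gamma$, we have
$$E\Gamma_1(\Pi_r\theta_t)=E\Gamma_1(\Pi_r\sigma)=tE\Gamma(\Pi_r\sigma).$$
Let $\bar\Gamma$ be the conditional expectation of $\Gamma$ given the counts in the grid squares. Then $\Gamma(\Pi_r\sigma)=\bar\Gamma(\sigma)$. Define $\tilde V_j$ from $\Gamma-\bar\Gamma$ as $V_j$ was defined from $\Gamma$, and put $\tilde U_q=\sup_jj^{-3/4}\tilde V_j(q)$. As in (2.3),
$$E|(\Gamma-\bar\Gamma)(\sigma)|\le CD^{3/4}m^2(E\tilde U_q^4)^{1/4}.$$

By Jensen's inequality, $\tilde V_j$ obeys twice the bound of Proposition 3. Also $\tilde V_j\le j\tilde V_1$. The distribution function of $\bar\Gamma$ is the bilinear interpolant of that of $\Gamma$. By Donsker's theorem and the continuity of the Brownian sheet, $\tilde V_1\to0$ in probability as $\rho\to\infty$ and then $r\to0$.

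Dominated convergence in the bound $E\tilde U_q^8\le\sum_jj^{-6}E\tilde V_j^8$ now shows that $E\tilde U_q^4\to0$ in the same double limit. q.e.d.

**Proof of Theorem 2.** Take $B$ large. We apply Proposition 6 with $F=F_B$, $F'=G$, $b=B^{1/4}$, and $\pi''$ from Proposition 2.

The partition into whole blocks shows that $H(\pi)\ge-Cm^2$. Together with (2.3) this gives $s(\pi)\le C\mathcal U$, so (i) holds. Theorem 1 and (2.2) give
$$EH(\pi')=(\kappa+o(1))m^2,\qquad EH(\pi)\le(\kappa+o(1))m^2 .$$
So (ii) holds with $\mathcal R=H(\pi)-H(\pi')+\mathcal R_0$.

For (iii), note that $L\ge B^{1/8}\ge\log B$, and apply Proposition 4 to $\pi$, $\pi''$ and $\Lambda$. Let $\pi^\Lambda$ consist of the refined cells of $\pi''$ inside $\Lambda^*$ and those of $\pi$ outside. This is a block partition. A cell that misses the band is kept or discarded according to the position of its centre. The cells that meet the band, and the new cells, number at most $C\sum_{\mathcal E(\Lambda)}K_q$. Finally,
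$$\Big|\int_{\Lambda^*\setminus\Lambda}(\sigma''-\sigma)\,d\Gamma\Big|\le C\sum_{\mathcal E(\Lambda)}U_qK_q^{3/4}\le C\sum_{\mathcal E(\Lambda)}(U_q^4+K_q).$$
Thus (iii) holds, and $D$ does not depend on $B$.

Since $\|\theta'_t-\theta_t\|^2\le4m^2$, Propositions 5 and 6 give
$$\lim_{B\to\infty}\limsup\ \operatorname{Var}(G-F_B)/m^2=0. \tag{3.5}$$

Let $v(L)=\operatorname{Var}\Phi_\kappa(L)$. By the Gaussian Poincaré inequality, $v(L)\le L^2$. By (3.5) and Proposition 1, $\operatorname{Var}Z^*/n=\operatorname{Var}G/m^2$ converges to
$$\lim_{B\to\infty}B^{-2}\int_Qv(B\sqrt f)\,dx,$$
and in particular this limit exists.

Take first the uniform law on a square of area $1/a$. The law of $Z^*$ does not depend on $a$, so $v(B\sqrt a)/(aB^2)$ tends to a number $\tau^2\le1$ which is the same for all $a>0$. For general $f$, dominated convergence now gives the limit $\tau^2\int f=\tau^2$.

To see that $\tau>0$, take $f=1$ on the unit square and apply Proposition 7 to $G$ with $\epsilon=\kappa/2$. Since $E\Gamma(\sigma')\sim2\kappa m^2$, inequality (3.4) gives $\|\theta_t'\|^2\ge t\kappa^2r^2m^2$ for large $m$. By (3.2), $\tau^2\ge\kappa^2r^2/2$.

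For fixed $B$, the pair $(F_B,\Gamma(S))$ is a sum over independent blocks. Lyapunov's theorem, Proposition 1 and (3.5) therefore give
$$n^{-1/2}(Z^*-EZ^*,\,N-n)\ \Rightarrow\ N(0,\tau^2)\otimes N(0,1).$$
So the first coordinate has the same limit law conditionally on $|N-n|\le\epsilon\sqrt n$. This event is independent of $Z$, and on it $|Z-Z^*|\le\epsilon\sqrt n$. Letting $\epsilon\to0$, we find $(Z-EZ^*)/\sqrt n\Rightarrow N(0,\tau^2)$.

By (2.1), the squares of these variables are uniformly integrable. Hence $EZ-EZ^*=o(\sqrt n)$ and $\operatorname{Var}Z/n\to\tau^2$. q.e.d.

## 4. Proof of Theorem 3

We may suppose $P$ is large. Let $\mathcal C$ be the class of $\pi\in\mathbb P(k,0)$ with $\operatorname{per}(\pi)\le P\sqrt k$. Let $c^*$ be the upper limit under (1.1) of $E\sup_{\mathcal C}Z_n(\pi)/\sqrt{nk}$. It is finite by (2.3), and it is attained along some sequence of pairs $(n,k)$.

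Put $c_0=\sup_{\delta>0}c(\delta)$. If $c^*<c_0$, choose $\delta$ and $\alpha$ with $(1-\alpha)c(\delta)>c^*$. The theorem then follows from Theorem 1 and (2.1).

So suppose $c^*\ge c_0$, and work along a sequence attaining $c^*$. We shall reach a contradiction. In this section cells may have any shape, $\kappa$ denotes $c_0/2$, and $C$ depends only on $P$ and $\kappa$.

Fix an integer $j$ and a small $\beta>0$. Put
$$m_0=\lceil\sqrt k\,\rceil,\qquad\rho=n/m_0^2,\qquad m=2^jm_0 .$$
Let $\eta$ be a Poisson process of constant intensity $\rho$ on $S=[0,m)^2$. The map $g(x,y)=(x/2,2y)$ preserves area. For $0\le i\le j$, the rectangle $g^iS$ is a union of squares of side $m_0$, and $g^i\eta$ has intensity $\rho$ on it. *Frame $i$* means this picture, and $\operatorname{per}_i$ and $s_i$ denote perimeter and size measured in it. Put
$$H^0(\pi)=\Gamma(\sigma)-\kappa\#\pi,\qquad H_i(\pi)=H^0(\pi)-\beta\operatorname{per}_i(\pi).$$
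Let $F_i$ be the supremum of $H_i$ over partitions whose cells have sides at most $1/\beta$ in frame $i$. Let $\pi_i$ be a maximizer.

Any partition can be *chopped* to meet this bound, by dividing each $w\times h$ cell into $\lceil\beta w\rceil\lceil\beta h\rceil$ equal parts. Chopping leaves $\sigma$ unchanged. It adds at most $C\beta s_i(\pi)$ cells, and multiplies the size by at most $C$.

**Proposition 8.** *For $0\le i\le j$,*
$$EF_i\ge(\kappa-C\beta-o(1))m^2,\qquad EH^0(\pi_i)\le(\kappa+o(1))m^2,\qquad Es_i(\pi_i)\le(C+o(1))m^2 .$$

Proof. We work in frame $i$. In each square of side $m_0$, use a dilated maximizer for the class $\mathcal C$. It has $k\le m_0^2$ cells, perimeter at most $Pm_0^2$, and $E\Gamma(\sigma)\ge(2\kappa-o(1))m_0^2$. Chopping the resulting partition gives the first inequality.

The unit grid shows that $H_i(\pi_i)\ge-Cm^2$. With (2.3) this gives $s_i(\pi_i)\le C_\beta\,\mathcal U$, so the expected size is $O(m^2)$.

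Cut $\pi_i$ along one of the $B^2$ integer translates of the grid $B\mathbb Z^2$. Averaged over the translates, a $w\times h$ cell falls into at most
$$(1+(w+1)/B)(1+(h+1)/B)$$
pieces. So $H^0(\pi_i)$ is at most $Cs_i(\pi_i)/B$ plus the average over the translates of $\sum_AF_\kappa(A\cap g^iS)$, where $F_\kappa$ is now formed with $\delta=0$.

The $O(m)$ incomplete blocks contribute $O(m)$ to the mean, by Proposition 3. For a complete block, (2.4) shows that $EF_\kappa(A)$ tends to the mean of $\Phi_\kappa(B)$ formed with $\delta=0$. Every finite partition is admissible for some $\delta>0$. By monotone convergence and Proposition 1, this mean is therefore at most
$$\sup_{\delta>0}\,(c(\delta)/2)^2B^2/\kappa=\kappa B^2 .$$
As $B$ is arbitrary, the second inequality follows.

Subtracting the first inequality from the second gives $E\operatorname{per}_i(\pi_i)\le(C+o(1))m^2$. Finally $\kappa\#\pi_i\le\Gamma(\sigma_i)+Cm^2$, so (2.3) and Hölder's inequality give $E\#\pi_i\le(C+o(1))m^2$. q.e.d.

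Take $t=1/2$, and now let $\theta_i$ denote the forecast of $\pi_i$. For $i<j$ we apply Proposition 6 in frame $i$, with $F=F_i$, $F'=F_{i+1}$ and $b=1/\beta$. For $\pi''$ we take $\pi_{i+1}$, chopped in frame $i$.

Since $\operatorname{per}_i\le2\operatorname{per}_{i+1}$, Proposition 8 gives (i). We have $\sigma''=\sigma_{i+1}$ and
$$H_i(\pi'')\ge H^0(\pi_{i+1})-C\beta s_i(\pi_{i+1}),$$
while $H^0(\pi_{i+1})\ge F_{i+1}-o(1)$ and $H_i(\pi_i)\le H^0(\pi_i)$. So Proposition 8 also gives (ii).

For (iii) a straight cut suffices. Keep the intersections with $\Lambda$ of the cells of $\pi''$. For each cell $R$ of $\pi_i$, divide $R\setminus\Lambda$ into at most four rectangles. Every cell costs at most $\kappa+4$, and only cells meeting the band are cut. This proves (iii).

The constant $D$ depends on none of $i$, $j$ and $\beta$. The norm $\|\cdot\|$ is the same in every frame, so the triangle inequality gives
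$$\limsup\ \|\theta_0-\theta_j\|/m\le j\sqrt{2\varepsilon(1/\beta)}. \tag{4.1}$$

Return to frame 0. For small $\beta$, Proposition 8 gives $E\Gamma(\sigma_0)\ge3\kappa m^2/4$ eventually. By Proposition 7 there is an $r$, depending only on $P$ and $\kappa$, such that
$$E\Gamma_1(\Pi_r\theta_0)\ge\kappa m^2/4. \tag{4.2}$$
Thus $\theta_0$ follows the noise on squares of side $r$. We show that $\theta_j$ cannot do so, because it is almost constant along horizontal lines.

Let $\ell\le2^j$ be a power of two. Let a bar denote averaging along each horizontal line over consecutive intervals of length $\ell$. The map $g^j$ stretches vertical segments by $2^j$. Hence the vertical sides of $\pi_j$ have expected total length at most $C2^{-j}m^2$ in frame 0. The function $\sigma_j$ equals $\bar\sigma_j$ except on intervals that meet these sides. By Jensen's inequality,
$$\|\theta_j-\bar\theta_j\|^2\le\|\sigma_j-\bar\sigma_j\|^2\le C\ell2^{-j}m^2. \tag{4.3}$$

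Now write
$$\Pi_r\theta_0=\Pi_r(\theta_0-\theta_j)+\Pi_r(\theta_j-\bar\theta_j)+\Pi_r\bar\theta_j .$$
The last term is the average of $\theta_j$ over a grid of $\ell\times r$ rectangles, and $\|\theta_j\|\le m$. Apply (3.4) to each of the three terms, and use (4.1), (4.2) and (4.3). In the limit we obtain
$$\frac\kappa4\le\frac{j\sqrt{2\varepsilon(1/\beta)}}r+\frac{C\sqrt{\ell2^{-j}}}r+\frac1{\sqrt{r\ell}} .$$
Choose $\ell$ large, then $j$ large, and then $\beta$ small. The right side becomes less than $\kappa/4$, which is the required contradiction. q.e.d.
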